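\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools, amsthm, amsfonts, amssymb}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Htr}{\mathcal{H}_{tr}}
\newcommand{\xitr}{\overline{\xi}_{tr}}
\newcommand{\vtimes}{\mathbin{\overline{\otimes}}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}

\title{On a rank formula for the tracial Haemers bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

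\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Gao, Gribling and Li that the tracial Haemers bound belongs to the commuting quantum asymptotic spectrum of graphs, and hence bounds the commuting quantum independence number and Shannon capacity from above. We show that the bound is the infimum of the von Neumann ranks of the operator-valued matrices that fit the graph. Monotonicity, additivity and multiplicativity then each take a few lines of block-matrix algebra, following finite-dimensional arguments of Bukh and Cox and of Li and Zuiddam. The approximation arguments of the original proof are not needed. Restricting to positive matrices gives the corresponding theorem for the tracial rank.
\end{abstract}

\section{Introduction}

\subsection{The independent set game}
Alice and Bob claim to have a list of $d$ distinct, pairwise nonadjacent vertices of a graph $G$. To test them, a referee puts them in separate rooms and asks each for one entry of the list. They pass if equal questions receive equal answers and different questions receive distinct nonadjacent answers~\cite{MR16}. Classical players can pass with certainty exactly when $d\leq\alpha(G)$. For players who share a finite-dimensional entangled state the threshold is the quantum independence number $\alpha_q(G)$. For players who perform commuting measurements on an arbitrary Hilbert space it is the commuting quantum independence number $\alpha_{qc}(G)$. The growth rate of the latter under the strong product,
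\[
\Theta_{qc}(G)=\sup_{k\geq 1}\sqrt[k]{\alpha_{qc}(G^{\boxtimes k})},
\]
is the commuting quantum Shannon capacity. It is at least the ordinary Shannon capacity $\Theta(G)$.

\subsection{Haemers bounds: motivation and earlier work}
Haemers~\cite{Hae79} bounded $\Theta(G)$ by the rank of any matrix that has a nonzero diagonal and vanishes at all pairs of distinct nonadjacent vertices. Allowing blocks in place of scalar entries leads to the fractional Haemers bound $\cH_f$ of Blasiak~\cite{Bla13}, which Bukh and Cox~\cite{BC19} proved to be multiplicative. It is thereby one of the basic examples in Zuiddam's asymptotic spectrum of graphs~\cite{Zui19}, the set of normalized, additive, multiplicative and monotone graph parameters, whose pointwise minimum is $\Theta$. Li and Zuiddam~\cite{LZ21} showed that over $\C$ it is also monotone under quantum homomorphisms.

These arguments count finite dimensions, so they do not apply directly to commuting strategies. Gao, Gribling and Li~\cite{GGL22} therefore introduced the \emph{tracial Haemers bound} $\Htr$. They started from Schrijver's description of $\cH_f$ by subspaces (see~\cite{BC19}), and replaced subspaces by projections in a von Neumann algebra and dimension by a trace.

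\subsection{Tracial Haemers bound: the known proof and our proof}
The main theorem of~\cite{GGL22}, Corollary~4.24 there, places $\Htr$ in the commuting quantum asymptotic spectrum. That is, for all finite simple graphs $G$ and $H$,
\begin{gather*}
\Htr(K_1)=1,\qquad G\leq_{qc}H\ \Longrightarrow\ \Htr(G)\leq\Htr(H),\\
\Htr(G\sqcup H)=\Htr(G)+\Htr(H),\qquad \Htr(G\boxtimes H)=\Htr(G)\Htr(H),
\end{gather*}
and consequently $\alpha_{qc}(G)\leq\Theta_{qc}(G)\leq\Htr(G)$. We give a simpler proof of this theorem in full.

The original proof is the only one we know of. The definition of $\Htr$ asks certain closed subspaces to intersect trivially, and that proof verifies this anew for each construction, which is delicate because taking closures can create intersections. It passes through four reformulations of the bound (Propositions~4.11, 4.15, 4.21 and~4.22 of~\cite{GGL22}), a spectral truncation that puts subspaces at a positive angle at the cost of $\varepsilon$ in trace (Lemma~2.9), and a reduction of the Hilbert space (Proposition~4.16).

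We use one reformulation, which returns to the form of Haemers' own bound:
\begin{equation}\label{eq:intro}
\Htr(G)=\inf\bigl\{\rk_\tau(A):\ \rk_\tau(A_{g,g})\geq 1\text{ for all }g,\ \ A_{g,g'}=0\text{ for all }\{g,g'\}\in E(\overline G)\bigr\}.
\end{equation}
Here $A$ has entries in any von Neumann algebra with a finite normal trace $\tau$, and the rank of an operator is the trace of the projection onto its closed range. Intersections of subspaces occur only in the proof of~\eqref{eq:intro}. The two hardest steps of~\cite{GGL22}, superadditivity and supermultiplicativity, become immediate. A matrix for $G\sqcup H$ is block diagonal. A matrix for $G\boxtimes H$ is, after rescaling the trace, a matrix for $G$ whose diagonal entries are matrices for $H$.

Our contribution is~\eqref{eq:intro} and the observation that it lets the finite-dimensional matrix arguments run unchanged. Those arguments are due to others. The analogue of~\eqref{eq:intro} for $\cH_f$ is~\cite[Proposition~7]{BC19}, and the block argument for products is also from~\cite{BC19}. Related arguments treat the projective rank~\cite[Theorem~27]{CMR14}, an axiomatic setting~\cite{Fri19}, and, recently, a finite-dimensional trace-norm bound~\cite{Li26}. The matrix that we use for monotonicity is that of~\cite{LZ21}. Within the proof of~\eqref{eq:intro}, the device for equalizing traces comes from~\cite[Appendix~A]{GGL22}, which follows~\cite{PSS16}. The use of the projections $I-N_g$ and the removal of an unwanted intersection have counterparts in~\cite[Propositions~4.11 and~4.21]{GGL22}. We use no result of these papers in our proofs. We do not revisit the further results of~\cite{GGL22} on spectral duality, odd cycles, Connes' embedding conjecture and the inertia bound.
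\medskip

Section~\ref{sec:pre} fixes notation and proves three elementary properties of the rank. Section~\ref{sec:haemers} proves~\eqref{eq:intro} and the theorem. Section~\ref{sec:rank}, which the theorem does not need, applies the same proof to the tracial rank.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and definitions for graphs}
Graphs are finite and simple, and $\overline{K}_d$ is the graph with $d$ vertices and no edges. We write $g\simeq g'$ if the vertices $g$ and $g'$ are equal or adjacent. In the disjoint union $G\sqcup H$ we have $g\not\simeq h$ for all $g\in V(G)$ and $h\in V(H)$. The strong product $G\boxtimes H$ has vertex set $V(G)\times V(H)$, and $(g,h)\simeq(g',h')$ if and only if $g\simeq g'$ and $h\simeq h'$.

As in~\cite{GGL22}, we work with the algebraic description of perfect commuting strategies from~\cite{PSS16,OP16}.

\begin{definition}\label{def:qc}
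We write $G\leq_{qc}H$ if some unital $C^*$-algebra $\cN$ with a tracial state $\sigma$ contains projections $P_{g,h}$, for $g\in V(G)$ and $h\in V(H)$, such that
\begin{enumerate}[label=\upshape(\roman*)]
\item $\sum_{h}P_{g,h}=I$ for each $g$,
\item $P_{g,h}P_{g',h'}=0$ whenever $g\not\simeq g'$ and $h\simeq h'$.
\end{enumerate}
We set $\alpha_{qc}(G)=\max\{d:\overline{K}_d\leq_{qc}G\}$.
\end{definition}

For fixed $g$ the projections $P_{g,h}$ are pairwise orthogonal, because they sum to $I$. The \emph{commuting quantum asymptotic spectrum} $\bX(\cG,\leq_{qc})$ consists of the maps from graphs to $\R_{\geq0}$ that send $K_1$ to $1$, are additive under $\sqcup$, are multiplicative under $\boxtimes$ and are monotone under $\leq_{qc}$.

The graph $K_0$ without vertices receives the value $0$ by convention. Every instance of these properties that involves $K_0$ is then trivial, since $G\leq_{qc}K_0$ forces $G=K_0$. From now on graphs have at least one vertex.

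\subsection{Notation and standard facts for operator algebras}\label{subsec:oa}
For projections, $E\wedge F$ projects onto the intersection of the ranges and $E\vee F$ onto their closed span. By a \emph{trace} on a von Neumann algebra $\cM\subseteq B(\cK)$ we mean a normal positive linear functional $\tau:\cM\to\C$ with $\tau(XY)=\tau(YX)$. It need not be faithful, and we do not require $\tau(I)=1$, so traces may be rescaled freely.

We use the following textbook facts (see~\cite{Bla06}). A von Neumann algebra contains the partial isometry in the polar decomposition of each of its elements. If $(\cM,\tau)$ and $(\cN,\sigma)$ are von Neumann algebras with traces, then so are
\[
(M_n(\cM),\Tr\otimes\tau),\qquad(\cN\oplus\cM,\sigma\oplus\tau),\qquad(\cN\vtimes\cM,\sigma\otimes\tau),\qquad(R\cM R,\tau),
\]
where $\Tr$ is the unnormalized matrix trace, $(\sigma\oplus\tau)(X,Y)=\sigma(X)+\tau(Y)$, and $R\in\cM$ is a projection. Finally, a tracial state on a unital $C^*$-algebra induces a normal tracial state on the von Neumann algebra generated by its GNS representation. In Definition~\ref{def:qc} we may therefore take $\cN$ to be a von Neumann algebra and $\sigma$ to be normal.

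\subsection{The von Neumann rank}
An $m\times n$ matrix $X$ over $(\cM,\tau)$ is an operator $\cK^n\to\cK^m$. Let $s(X)\in M_m(\cM)$ be the projection onto $\overline{\ran X}=(\ker X^*)^\perp$. The rank of $X$, a notion going back to Murray and von Neumann, is
\[
\rk_\tau(X)=(\Tr\otimes\tau)(s(X)).
\]
We drop the subscript when the trace is clear. By definition, the rank does not change if we add zero rows or columns, or if we cut $X$ into $k\times k$ blocks and read it as a matrix over $(M_k(\cM),\Tr\otimes\tau)$.

\begin{lemma}\label{lem:rank}
The rank has the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\rk(X)=\rk(X^*)$ and $\rk(XY)\leq\min\{\rk(X),\rk(Y)\}$.
\item If $P_1,\dots,P_k\in M_n(\cM)$ are pairwise orthogonal projections and $X_i\in P_iM_n(\cM)P_i$, then $\rk(\sum_iX_i)=\sum_i\rk(X_i)$.
\item $\rk_{\sigma\otimes\tau}(X\otimes Y)=\rk_\sigma(X)\rk_\tau(Y)$ for matrices $X$ over $(\cN,\sigma)$ and $Y$ over $(\cM,\tau)$.
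\end{enumerate}
\end{lemma}
\begin{proof}
(i) After adding zero rows or columns, $X$ is square. Its polar decomposition gives a matrix $U$ over $\cM$ with $UU^*=s(X)$ and $U^*U=s(X^*)$, so these projections have equal trace. The inequality now follows from $s(XY)\leq s(X)$ and $s((XY)^*)\leq s(Y^*)$.

(ii) The sum is an orthogonal direct sum of operators, so $s(\sum_iX_i)=\sum_is(X_i)$.

(iii) Both $s(X\otimes Y)$ and $s(X)\otimes s(Y)$ project onto the closed span of the vectors $X\xi\otimes Y\eta$.
\end{proof}

\section{Tracial Haemers bound}\label{sec:haemers}

\subsection{Definition and rank formula}
We first state the original definition, and then the matrix condition that will replace it.

\begin{definition}[{\cite[Definitions~4.2 and~4.3]{GGL22}}]\label{def:haemers}
A \emph{$\lambda$-tracial subspace representation} of $G$ consists of a von Neumann algebra $\cM$, a normal tracial state $\tau$ and projections $E_g\in\cM$ such that, for every $g\in V(G)$,
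\[
\tau(E_g)=\frac1\lambda\qquad\text{and}\qquad E_g\wedge N_g=0,\quad\text{where }N_g=\bigvee_{g'\not\simeq g}E_{g'}.
\]
The \emph{tracial Haemers bound} $\Htr(G)$ is the infimum of the $\lambda$ that occur.
\end{definition}

\begin{definition}\label{def:fit}
Let $\cM$ be a von Neumann algebra with a trace $\tau$. A matrix $A=(A_{g,g'})_{g,g'\in V(G)}$ over $(\cM,\tau)$ \emph{fits} $G$ if $A_{g,g'}=0$ whenever $g\not\simeq g'$, and $\rk_\tau(A_{g,g})\geq1$ for every $g$.
\end{definition}

\begin{proposition}\label{prop:formula}
For every graph $G$,
\[
\Htr(G)=\inf\{\rk_\tau(A):\ A\text{ is a matrix over some }(\cM,\tau)\text{ that fits }G\}.
\]
\end{proposition}
\begin{proof}
Given a $\lambda$-tracial subspace representation, put
\[
A_{g,g'}=(I-N_g)E_{g'}.
\]
If $g\not\simeq g'$, then $E_{g'}\leq N_g$ and this entry is zero. The condition $E_g\wedge N_g=0$ says that $I-N_g$ is injective on $\ran E_g$. Thus $\ker A_{g,g}=\ker E_g$, which gives $s(A_{g,g}^*)=E_g$ and $\rk_\tau(A_{g,g})=1/\lambda$. Moreover, $A$ is the product of a column and a row, and a row has rank at most $\tau(I)=1$. So with respect to the trace $\lambda\tau$, the matrix $A$ fits $G$ and has rank at most $\lambda$.

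Conversely, let $A$ fit $G$ over $(\cM,\tau)$. We may assume that every $A_{g,g}$ has rank exactly $1$. Indeed, give $L^\infty[0,1]$ the Lebesgue integral as its trace, let $f_g$ be the indicator function of $[0,1/\rk(A_{g,g})]$, and replace $A$ by
\begin{equation}\label{eq:trim}
(f_gf_{g'}\otimes A_{g,g'})_{g,g'}=D(1\otimes A)D,\qquad D=\operatorname{diag}(f_g\otimes I).
\end{equation}
By Lemma~\ref{lem:rank}(i) and~(iii), this makes all diagonal ranks $1$ and does not increase the total rank.

Now work in $\cN=M_{V(G)}(\cM)$ with the trace $\rho=\Tr\otimes\tau$. Let $e_g\in\cN$ be the projection onto the $g$th coordinate, and put
\[
R=s(A),\qquad C_g=s(Ae_g),\qquad E_g=s(C_ge_g),\qquad\text{so that}\quad E_g\leq C_g\leq R.
\]
In words, we take the closed range of the $g$th column of $A$ and remove the subspace on which the $g$th coordinate vanishes. Since $\ran(Ae_g)$ is dense in $\ran C_g$, the operators $e_gC_g$ and $e_gAe_g$ have the same closed range. Lemma~\ref{lem:rank}(i) gives
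\[
\rho(E_g)=\rk(C_ge_g)=\rk(e_gC_g)=\rk(e_gAe_g)=1.
\]

Let $N_g=\bigvee_{g'\not\simeq g}E_{g'}$ and let $\xi\in\ran E_g\cap\ran N_g$. For $g'\not\simeq g$ we have $e_gAe_{g'}=0$, so the closed subspace $\ker e_g$ contains $\ran C_{g'}$ and hence $\ran E_{g'}$. It therefore contains $\ran N_g$. As $C_g\xi=\xi$, we get $e_gC_g\xi=e_g\xi=0$. But $\xi\in\ran E_g=\ker(e_gC_g)^\perp$, so $\xi=0$. Thus $E_g\wedge N_g=0$.

Put $\lambda=\rk(A)=\rho(R)\geq1$. The algebra $R\cN R$, the normal tracial state $\rho/\lambda$ and the projections $E_g$ form a $\lambda$-tracial subspace representation of $G$.
\end{proof}

A fitting matrix has rank at least $1$, and the identity matrix over $\C$ fits every graph. Hence
\begin{equation}\label{eq:normalized}
1\leq\Htr(G)\leq|V(G)|,\qquad\text{and in particular}\qquad\Htr(K_1)=1.
\end{equation}
In the rest of this section we always compute $\Htr$ by Proposition~\ref{prop:formula}.

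\subsection{Monotonicity}

\begin{proposition}\label{prop:monotone}
If $G\leq_{qc}H$, then $\Htr(G)\leq\Htr(H)$.
\end{proposition}
\begin{proof}
Take projections $P_{g,h}$ as in Definition~\ref{def:qc}, in a von Neumann algebra $\cN$ with a normal tracial state $\sigma$. Let $A$ fit $H$ over $(\cM,\tau)$. Over $(\cN\vtimes\cM,\sigma\otimes\tau)$, form the $V(G)\times V(H)$ matrix $P=(P_{g,h}\otimes I)$ and set
\[
B=P(I_{\cN}\otimes A)P^*,\qquad\text{that is,}\qquad B_{g,g'}=\sum_{h,h'}P_{g,h}P_{g',h'}\otimes A_{h,h'}.
\]
If $g\not\simeq g'$, every term vanishes: the first factor is zero when $h\simeq h'$, and the second is zero otherwise. On the diagonal, $B_{g,g}=\sum_hP_{g,h}\otimes A_{h,h}$. The projections $P_{g,h}\otimes I$ are pairwise orthogonal for fixed $g$, so Lemma~\ref{lem:rank}(ii) and~(iii) give
\[
\rk(B_{g,g})=\sum_h\sigma(P_{g,h})\rk(A_{h,h})\geq\sum_h\sigma(P_{g,h})=1.
\]
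Thus $B$ fits $G$, and $\rk(B)\leq\rk(I_{\cN}\otimes A)=\rk(A)$ by Lemma~\ref{lem:rank}(i) and~(iii).
\end{proof}

\subsection{Additivity}

\begin{proposition}\label{prop:additive}
For all graphs $G$ and $H$, $\Htr(G\sqcup H)=\Htr(G)+\Htr(H)$.
\end{proposition}
\begin{proof}
Over a given $(\cM,\tau)$, the matrices that fit $G\sqcup H$ are exactly the block-diagonal matrices $A\oplus B$ in which $A$ fits $G$ and $B$ fits $H$. Their rank is $\rk(A)+\rk(B)$ by Lemma~\ref{lem:rank}(ii). Requiring a common algebra for $A$ and $B$ is no restriction, because the inclusions of $(\cN,\sigma)$ and $(\cM,\tau)$ into $(\cN\oplus\cM,\sigma\oplus\tau)$ preserve all ranks.
\end{proof}

\subsection{Multiplicativity}

\begin{proposition}\label{prop:multiplicative}
For all graphs $G$ and $H$, $\Htr(G\boxtimes H)=\Htr(G)\Htr(H)$.
\end{proposition}
\begin{proof}
Let $A$ fit $G$ and $B$ fit $H$. The entries of $A\otimes B$ are $A_{g,g'}\otimes B_{h,h'}$, so by Lemma~\ref{lem:rank}(iii) it fits $G\boxtimes H$ and has rank $\rk(A)\rk(B)$. This proves ``$\leq$''.

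For ``$\geq$'', let $A$ fit $G\boxtimes H$ over $(\cM,\tau)$, and cut it into the blocks
\[
A^{g,g'}=(A_{(g,h),(g',h')})_{h,h'\in V(H)}\in M_{V(H)}(\cM).
\]
If $g\not\simeq g'$, then $A^{g,g'}=0$. Each $A^{g,g}$ fits $H$, so its rank is at least $\mu=\Htr(H)\geq1$. Therefore $(A^{g,g'})_{g,g'}$ fits $G$ as a matrix over $(M_{V(H)}(\cM),\mu^{-1}\Tr\otimes\tau)$. Its rank for this trace is $\rk_\tau(A)/\mu$. Hence $\rk_\tau(A)\geq\Htr(G)\Htr(H)$.
\end{proof}

Together these statements give the theorem of Gao, Gribling and Li.

\begin{theorem}\label{thm:main}
We have $\Htr\in\bX(\cG,\leq_{qc})$. In particular, $\alpha_{qc}(G)\leq\Theta_{qc}(G)\leq\Htr(G)$ for every graph $G$.
\end{theorem}
\begin{proof}
The first assertion consists of~\eqref{eq:normalized} and Propositions~\ref{prop:monotone}, \ref{prop:additive} and~\ref{prop:multiplicative}. If $\overline{K}_d\leq_{qc}G^{\boxtimes k}$, it yields $d=\Htr(\overline{K}_d)\leq\Htr(G^{\boxtimes k})=\Htr(G)^k$, which proves the second.
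\end{proof}

\section{Tracial rank from positive matrices}\label{sec:rank}

The \emph{tracial rank} $\xitr(G)$ of~\cite{PSS16}, taken on the complement as in~\cite{GGL22}, is the infimum of the $\lambda$ for which a unital $C^*$-algebra with a tracial state $\tau$ contains projections $E_g$ with $\tau(E_g)=1/\lambda$ for all $g$ and $E_gE_{g'}=0$ whenever $g\not\simeq g'$. Its membership in the spectrum is~\cite[Proposition~3.8]{GGL22}, which builds on~\cite{PSS16}. It also follows from the proof above.

\begin{proposition}
For every graph $G$, $\xitr(G)$ is the infimum of the ranks of the positive matrices $A\geq0$ that fit $G$. Moreover, $\xitr\in\bX(\cG,\leq_{qc})$.
\end{proposition}
\begin{proof}
Given such projections, pass to the von Neumann algebra of the GNS representation. The matrix $(E_gE_{g'})_{g,g'}$ is a column times its adjoint. So it is positive, and for the trace $\lambda\tau$ it fits $G$ and has rank at most $\lambda$.

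Conversely, let $A\geq0$ fit $G$. The replacement~\eqref{eq:trim} preserves positivity, so we may assume that all diagonal ranks are $1$. With $\cN$, $\rho$, $e_g$ and $R$ as in the proof of Proposition~\ref{prop:formula}, put $X_g=A^{1/2}e_g$ and $E_g=s(X_g)\leq s(A^{1/2})=R$. Since $X_g^*X_{g'}=e_gAe_{g'}$, we have $E_gE_{g'}=0$ whenever $g\not\simeq g'$. Since $X_g$ and $X_g^*X_g$ have the same kernel, $\rho(E_g)=\rk(X_g^*)=\rk(e_gAe_g)=1$. The tracial state $\rho/\rk(A)$ on $R\cN R$ now shows that $\xitr(G)\leq\rk(A)$.

The proofs of~\eqref{eq:normalized} and of Propositions~\ref{prop:monotone}, \ref{prop:additive} and~\ref{prop:multiplicative} use only identity matrices, tensor products, maps $X\mapsto PXP^*$, direct sums, diagonal blocks and regrouping into blocks. All of these preserve positivity, so the same proofs apply to $\xitr$.
\end{proof}

\end{document}
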